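\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal M}

\begin{document}

\title{A short proof of the memory size bound\\ for prefix DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the entropy bound of Tapolcai, R\'etv\'ari and K\H{o}r\"osi on the expected memory size of the Directed Acyclic Graph (DAG) obtained by folding a complete binary trie of height $h$. A deterministic inequality replaces their coupon collector analysis, so the leaf labels need not be independent. The bound keeps its original constants and holds for every finite label set with entropy between $h/2^h$ and $h2^h$. The original statement has no upper limit on the entropy, but is false without one.
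\end{abstract}

\section{Counting Distinct Items in an Arbitrary Sequence}

Let $u_1,\dots,u_m$ be a fixed sequence of items from a finite set $C$, and let $V$ be the set of items that occur in it. We want to bound $|V|$ by the information content of the sequence. All logarithms are to base $2$. Our tool, here and in the next section, is Bernoulli's inequality
\begin{equation}\label{bernoulli}
q^\theta\le 1+(q-1)\theta \qquad (q>1,\ 0\le\theta\le1),
\end{equation}
which says that the convex function $q^\theta$ lies below its chord.

\begin{lemma}\label{distinct}
For every probability distribution $P$ on $C$ that is positive on $V$,
\[
(|V|-1)\log m\le\sum_{t=1}^m\log\frac1{P(u_t)}.
\]
\end{lemma}
\begin{proof}
We may assume $m\ge2$. Let $f_u\in[1/m,1]$ be the relative frequency of $u\in V$. With $q=m$ and $q^\theta=1/f_u$, \eqref{bernoulli} gives $(1/f_u-1)\log m\le m\log(1/f_u)$. Multiply by $f_u$ and sum over $u\in V$:
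\[
(|V|-1)\log m\le m\sum_{u} f_u\log\frac1{f_u}
\le m\sum_{u} f_u\log\frac1{P(u)}.
\]
The last step is Gibbs' inequality: as the logarithm is concave, $\sum_u f_u\log(P(u)/f_u)\le\log\sum_u P(u)\le0$.
\end{proof}

Lemma~\ref{distinct} takes the place of the coupon collector estimate of Tapolcai, R\'etv\'ari and K\H{o}r\"osi \cite[Lemma~1]{TRK}. Both inequalities in the last display are known. The first is recorded by Barbay and Navarro \cite[Definition~1]{BN}, and Kieffer, Flajolet and Yang apply the second to the levels of a decision diagram \cite[Lemma~3]{KFY}.

\section{The Folded Trie}

Let $T$ be a complete binary trie whose leaves carry random labels, called next hops. Trie-folding \cite{TRK,RTKMH} turns $T$ into a DAG by keeping one copy of each labeled subtrie. The parameters are as follows.
\begin{description}
\item[$h$] is the height of $T$, with $h\ge1$.
\item[$\delta$] is the number of next hops, with $2\le\delta<\infty$.
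\item[$p_o$] is the probability that a uniformly chosen leaf carries the next hop $o$.
\item[$H_O$] is the entropy $\sum_o p_o\log(1/p_o)$, so $H_O\le\log\delta$.
\end{description}
The joint distribution of the labels is arbitrary. This includes the independent labels of \cite{TRK}, and also a single fixed trie with label frequencies $p_o$. If $o(v)$ is the label of the leaf $v$, linearity of expectation gives
\begin{equation}\label{info}
E(I)=H_O2^h,\quad\text{where } I=\sum_{\text{leaves }v}\log\frac1{p_{o(v)}}.
\end{equation}

The leaves are at level $0$ and the root is at level $h$. The subtries rooted at level $j$ cut the string of labels into $2^{h-j}$ blocks of length $2^j$. The number $N_j$ of DAG nodes at level $j$ is the number of distinct blocks.

\begin{lemma}\label{width}
With probability one, for all $0\le j\le h$,
\[
N_j\le\min\left\{\frac{I}{h-j}+1,\ 2^{h-j},\ \delta^{2^j}\right\},
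\]
where the first entry is omitted for $j=h$.
\end{lemma}
\begin{proof}
The last two entries count the blocks and the strings of length $2^j$. For the first, apply Lemma~\ref{distinct} to the $m=2^{h-j}$ blocks, with $P(o_1\dots o_{2^j})=p_{o_1}\cdots p_{o_{2^j}}$. Every leaf lies in exactly one block, so the sum in that lemma equals $I$.
\end{proof}

We measure memory exactly as in \cite{TRK}. Let $k^*\in\{1,\dots,h\}$ be a level that maximizes
\[
\beta_j=\min\left\{\frac{H_O2^h}{h-j}+3,\ 2^{h-j},\ \delta^{2^j}\right\},
\]
with the same convention for $j=h$. Every node at levels $1,\dots,h$ is charged two pointers of $w=h-k^*$ bits. The memory size is thus $S=2w\sum_{j=1}^hN_j$.

By Lemma~\ref{width} and \eqref{info} we have $E(N_j)\le\beta_j\le\beta_{k^*}$, and by definition $w\beta_{k^*}\le H_O2^h+3h$. This bounds the cost of a level.

\begin{corollary}\label{level}
For $1\le j\le h$,
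\[
E(2wN_j)\le\M:=2H_O2^h+6h.
\]
\end{corollary}

The costs will be added up with the following lemma.

\begin{lemma}\label{series}
For real numbers $q>1$ and $t\ge0$,
\[
\sum_{i=1}^\infty\min\{1,q^{t-i}\}\le t+\frac1{q-1}.
\]
\end{lemma}
\begin{proof}
With $\theta=t-\lfloor t\rfloor$, the sum equals $\lfloor t\rfloor+q^\theta/(q-1)$. Now apply \eqref{bernoulli}.
\end{proof}

Assume $H_O>0$ and put
\[
x_j=\frac{E(2wN_j)}{\M},\qquad a=\log\frac h{H_O},\qquad B=2^{h-a}.
\]
Then $E(S)=\M\sum_{j=1}^hx_j$. Since $w\le h$ and $\M\ge2hB$, we have $x_j\le E(N_j)/B$. Corollary~\ref{level} and Lemma~\ref{width} therefore give
\begin{equation}\label{profile}
x_j\le\min\left\{1,\ 2^{a-j},\ \delta^{2^j}/B\right\}.
\end{equation}
In particular $x_j\le y_j:=\min\{1,2^{a-j}\}$. If $H_O\le h$, then Lemma~\ref{series} with $q=2$ and $t=a$ yields
\begin{equation}\label{ysum}
\sum_{j=1}^hy_j\le a+1.
\end{equation}
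This proves a first bound, which does not involve $\delta$ (compare \cite[Theorems~1 and~2]{TRK}).

\begin{theorem}\label{first}
If $0<H_O\le h$, then
\[
E(S)\le\min\left\{h,\ 1+\log\frac h{H_O}\right\}\left(2H_O2^h+6h\right).
\]
\end{theorem}

The main bound also uses the last entry of \eqref{profile}. Let $H_O>h/2^h$, so that $B>1$, and define the real number $b$ by $\delta^{2^b}=B$. Then
\begin{equation}\label{gap}
a-b=\log\frac h{\log B}+\log\frac{\log\delta}{H_O}.
\end{equation}
We compare $\sum_jx_j$ with $F:=a-b+2+\frac1{\delta-1}$.

Suppose first that $H_O\le h$. Both terms of \eqref{gap} are nonnegative, so $b\le a<h$. We claim that
\[
x_j\le z_j:=\min\{1,\delta^{j-b}\}.
\]
For $j\ge b$ this says $x_j\le1$. For $1\le j<b$, \eqref{profile} gives $x_j\le\delta^{2^j-2^b}\le\delta^{j-b}$, because $2^t-t$ increases for $t\ge1$.

Every $j$ satisfies $j\le a$ or $j\ge b$, so one of $y_j,z_j$ equals $1$. Hence at every level
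\begin{equation}\label{key}
x_j\le y_j+z_j-1.
\end{equation}
Sum the $y_j$ by \eqref{ysum}, and the $z_j$ by Lemma~\ref{series} with $q=\delta$, $t=h+1-b$ and $i=h+1-j$. The result is
\[
\sum_{j=1}^hx_j\le(a+1)+\Bigl(h+1-b+\frac1{\delta-1}\Bigr)-h=F.
\]

If $H_O>h$, then \eqref{profile} gives $\sum_jx_j<2^a=h/H_O<1$. This is at most $F$ when $H_O\le h2^h$, since then $\log B\le2h$ and \eqref{gap} shows that $F>1$.

Substituting $\log B=h-\log h+\log H_O$ into \eqref{gap}, we have proved the main bound \cite[Theorem~3]{TRK}.

\begin{theorem}\label{main}
Let $T$ be a complete binary trie of height $h$ with a finite number $\delta$ of next hops, and let $h/2^h\le H_O\le h2^h$. Then the memory size of the folded trie satisfies
\[
E(S)\le F\cdot\left(2H_O2^h+6h\right),
\]
where
\begin{multline*}
F=1+\log\frac{h}{h-\log h+\log H_O}-\log H_O\\
+\log\log\delta+\frac{\delta}{\delta-1},
\end{multline*}
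read as $+\infty$ at $H_O=h/2^h$. The bound also holds for $H_O>h2^h$, provided that $F\ge h/H_O$.
\end{theorem}

The proviso matters only when there are more than $2^{h2^h}$ next hops. It is absent from \cite{TRK}, but some restriction is necessary. For uniform labels with $H_O=\log\delta=h2^{7h}$ the coefficient is $F=\frac{\delta}{\delta-1}-2$, which is negative.

The plan of bounding each level in three ways and the quantity $\M$ come from \cite{TRK}, as do the values of $a$ and $b$. There they serve to estimate two integer levels $k$ and $l$, at which the DAG is cut into a head, a body and a tail that are treated separately. A similar three-part sum appears in grammar compression \cite{KNO}. Inequality \eqref{key} makes the cutting unnecessary. It also avoids two steps that \cite{TRK} leaves unjustified: replacing $h-k^*$ by the smaller $h-k$ in an upper bound, and dropping the rounding of $k$ and $l$.

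The pointer length $h-k^*$ is chosen from bounds on expectations, so it is not guaranteed to address every level of a particular DAG. Both theorems remain true for
\[
w=\Bigl\lceil\log\max_{0\le j\le h}N_j\Bigr\rceil,
\]
which always suffices to index a child within its level. Indeed, if $r$ is a widest level, Lemma~\ref{width} gives $w\le h-r$ and $wN_j\le(h-r)N_r\le I+h$. Thus $w\le h$ and Corollary~\ref{level} still hold, and nothing else about $w$ was used.

For a fixed distribution with $H_O>0$ and $h\to\infty$, the bound of Theorem~\ref{main} tends to
\[
2H_O\left(1+\frac{\delta}{\delta-1}+\log\frac{\log\delta}{H_O}\right)
\]
bits per leaf. This is the rate stated in \cite{TRK}, now valid under any dependence among the labels.

\begin{thebibliography}{9}

\bibitem{TRK}
J.~Tapolcai, G.~R\'etv\'ari, and A.~K\H{o}r\"osi, ``Memory size bounds of prefix DAGs,'' arXiv:1305.5662, 2013.

\bibitem{BN}
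J.~Barbay and G.~Navarro, ``On compressing permutations and adaptive sorting,'' arXiv:1108.4408, 2011.

\bibitem{KFY}
J.~Kieffer, P.~Flajolet, and E.-h.~Yang, ``Universal lossless data compression via binary decision diagrams,'' arXiv:1111.1432, 2011.

\bibitem{RTKMH}
G.~R\'etv\'ari, J.~Tapolcai, A.~K\H{o}r\"osi, A.~Majd\'an, and Z.~Heszberger, ``Compressing IP forwarding tables: Towards entropy bounds and beyond,'' in \emph{Proc.\ ACM SIGCOMM}, 2013. Revised version: arXiv:1402.1194.

\bibitem{KNO}
T.~Kociumaka, G.~Navarro, and F.~Olivares, ``Near-optimal search time in $\delta$-optimal space, and vice versa,'' arXiv:2206.00781, 2022.

\end{thebibliography}

\end{document}
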